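# Learning Nonlinear Models from Overlapping Windows with Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor with context length $L$ is usually trained on all overlapping windows of one sequence. General bounds for nonlinear predictors discount this sample by a factor of $L$, so they require order $L^2$ windows even for a single neuron. For linear least squares, $\tilde O(L)$ windows are known to suffice. We show that the nearly linear sample size also holds for neural networks. For i.i.d. inputs from any bounded distribution, smooth models converge uniformly on $N$ windows at rate $\tilde O(\sqrt{L/N})$, as they would on independent windows. For Lipschitz models and arbitrary labels, empirical risk minimization needs $\tilde O(L)$ windows, with polynomial dependence on the other parameters. This extends to mixing inputs, and to halfspaces over random bits under the zero-one loss, where $\Omega(L)$ windows are necessary. The proof replaces the contraction principle, which needs independent examples, by a chaining argument based on random erasures.

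## 1 Introduction

Time-delay networks and fixed-context language models predict from the last $L$ entries of a sequence (Waibel et al., 1989; Bengio et al., 2003). They are trained by sliding a window along one record, so neighboring examples share all but one of their inputs. This paper asks how much such an example is worth.

We consider predictors whose first layer is a bank of $k$ linear filters:

$$\hat y_t=f(WX_t),\qquad WX_t=\sum_{j=0}^{L-1}W_jx_{t-j}.\tag{1}$$

Here $X_t$ is the window at time $t$, and $f$ is the rest of the network. With independent windows, order $L$ examples suffice when the other parameters are fixed. With overlapping windows, the standard tool is blocking (Yu, 1994), which in effect keeps one window in $L$ and therefore needs order $L^2$. This loss is avoidable for linear least squares (Oymak and Ozay, 2019). For nonlinear models it has, to our knowledge, remained open whether the right order is $L$ or $L^2$, even for uniform convergence of one neuron on random bits.

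There are two obstacles. The contraction principle, which normally removes the nonlinearity, needs independent examples. Also, some filters, such as a moving average, really do see only $N/L$ effective samples, so a union bound over all filters cannot help.

We overcome these obstacles with two ideas. First, we approximate each filter by a chain of filters that are close in both time and frequency, and replace the missing variance by Gaussian noise. Each link then splits into a small remainder and a sum of terms that are each centered in one input. Second, after a few inputs are erased at random, a short description of the learned filter says little about most individual inputs. The centered terms therefore stay nearly centered, although the filter depends on the data.

**Contributions:**

- **Smooth models:** We prove uniform convergence at rate $\tilde O(\sqrt{L/N})$ for every bounded input distribution. The dependence on $L$ and $N$ is optimal up to logarithms.
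- **Agnostic learning:** We show that $\tilde O(L)$ windows suffice for Lipschitz networks, including ReLU networks, with arbitrary labels.
- **Dependent inputs:** For mixing inputs, the additional cost is polynomial in the mixing time of the inputs.
- **Halfspaces:** At any fixed small accuracy, the sample complexity of agnostically learning halfspaces from one random bit string is $\tilde\Theta(L)$.

**Organization:** §2 sets up the problem and the blocking baseline. §3 and §4 state the results. §5 gives the chaining analysis, §6 discusses earlier work, and §7 concludes. Remaining proofs are in the appendix.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, $C$ is a sufficiently large absolute constant, and $\tilde O$ hides logarithms. The class $\mathcal S_k$ consists of the $C^4$ functions $\mathbb R^k\to\mathbb R$ whose derivatives of orders one to four have norm at most one everywhere.

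## 2 Problem Formulation

### 2.1 Data, Models, and Generalization Gap

Let $(s_t)_{t\in\mathbb Z}$ be a source process, which is i.i.d. except in Theorem 5. The input $x_t\in\mathbb R^d$ is a fixed function of $s_t$, with $\|x_t\|\le1$. The label $y_t\in\mathcal Y$ is a fixed but arbitrary measurable function of $(s_{t-L+1},\dots,s_t)$. Since $s_t$ may contain more than $x_t$, this allows hidden covariates and correlated label noise. The learner observes $X_t=(x_t,\dots,x_{t-L+1})$ and $y_t$ for $t=1,\dots,N$, where $N\ge L$.

A model is a pair $(g,W)$. The filter bank $W=(W_0,\dots,W_{L-1})$ has blocks $W_j\in\mathbb R^{k\times d}$ and satisfies $\|W\|_F\le R$, where $R\ge1$. The function $g:\mathbb R^k\times\mathcal Y\to[0,1]$ combines the upper layers with the loss. It is 1-Lipschitz in its first argument and belongs to a finite class $\mathcal G$.

A larger Lipschitz constant can be absorbed into $R$. An infinite class can be replaced by a sup-norm cover, which has $\log|\mathcal G|=\tilde O(P)$ when the upper layers depend in a Lipschitz way on $P$ bounded parameters.

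The risk and the generalization gap are

$$\mathcal L(g,W)=\mathbb E\,g(WX_1,y_1),\qquad \Delta=\sup_{g,W}\Big|\frac1N\sum_{t=1}^Ng(WX_t,y_t)-\mathcal L(g,W)\Big|.$$

Every empirical risk minimizer has excess risk at most $2\Delta$. For a sequence $f=(f_1,\dots,f_N)$ of functions of a window, we also write

$$\operatorname{Dev}(f)=\frac1N\sum_{t=1}^N\big(f_t(X_t)-\mathbb E_Xf_t(X)\big),$$

where $X$ is a fresh window. Throughout, $\ell=\log(2kLNR)$.

### 2.2 The Blocking Baseline

**Proposition 1.** *Let $H\ge1$. Suppose $f$ is selected, using the data, from a fixed family of at most $e^H$ sequences of functions bounded by $B$. Then $\mathbb E|\operatorname{Dev}(f)|\lesssim B\sqrt{LH/N}$.*

A cover of the filters has $H=\tilde O(kdL)$, which gives the quadratic sample size. No argument based only on the size of the class can do much better.

**Proposition 2.** *Let the inputs be uniform on $\{\pm1\}$, let $L$ be large, and let $L\le N\le L^{10}$. There are a fixed $W$ with $k=\|W\|_F^2\lesssim\log L$ and a class with $\log|\mathcal G|\lesssim(N/L)\log^4L$ whose expected gap is at least $1/2$.*

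Both proofs are in Appendix A. Thus the factor $L$ is real for the upper layers. Our results show that it can be removed for the first layer, which holds all the parameters whose number grows with $L$.

## 3 Main Result: Smooth Models

The next theorem plays the role of the contraction principle.

**Theorem 3.** *For any $\phi_1,\dots,\phi_N\in\mathcal S_k$,*

$$\mathbb E\sup_{\|W\|_F\le R}\Big|\frac1N\sum_{t=1}^N\big(\phi_t(WX_t)-\mathbb E\phi_t(WX_t)\big)\Big|\lesssim R^3\sqrt{\frac{(k^2+d)L\,\ell^3}{N}}.$$

The proof is given in §5. The rate in $L$ and $N$ is optimal up to logarithms. Indeed, take uniform bits, $k=d=R=1$ and $\phi_t(z)=z$. The left side is then $\mathbb E\|N^{-1}\sum_tX_t\|\gtrsim\sqrt{L/N}$.

The same rate holds for labels generated by a smooth noisy teacher, which need not belong to the model class.

**Corollary 1.** *Let $y_t=f^\star(W^\star X_t,\zeta_t)$, where $W^\star$ has $k$ rows, $\|W^\star\|_F\le R$, and the $\zeta_t$ are i.i.d. and independent of the inputs. Suppose that for some $M\ge1$, all $g\in\mathcal G$ and all $\zeta$, the map $(z,z^\star)\mapsto g(z,f^\star(z^\star,\zeta))/M$ lies in $\mathcal S_{2k}$. Then, with probability at least $1-\delta$,*

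$$\Delta\lesssim MR^3\sqrt{\frac{k(k+d)L\,\ell^3}{N}}+\sqrt{\frac{L\log(2|\mathcal G|/\delta)}{N}}.$$

## 4 Main Result: Agnostic Learning

We now drop both smoothness and the teacher. Let $\varepsilon,\delta\in(0,1)$ and $m=|\mathcal Y|<\infty$. Labels in $[0,1]$ can be rounded to $m=O(1/\varepsilon)$ values if the loss is 1-Lipschitz in the label.

### 4.1 Lipschitz Networks

**Theorem 4.** *With probability at least $1-\delta$ we have $\Delta\le\varepsilon$, provided that*

$$N\ge CL\left(\frac{m^2k^2(k^2+d)R^6\ell^3}{\varepsilon^8}+\frac{\log(2|\mathcal G|/\delta)}{\varepsilon^2}\right).$$

This improves on blocking once $L$ exceeds a polynomial in the other parameters. By Proposition 2, the term $L\log|\mathcal G|$ is necessary up to logarithms.

### 4.2 Dependent Inputs

For a stationary source, let $\beta(r)$ be the total variation distance between the joint law of $((s_t)_{t\le0},(s_t)_{t\ge r})$ and the product of its two marginals.

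**Theorem 5.** *Let the source be stationary, with $\beta(r)\le N^{-2}$ for some $1\le r\le L$. With probability at least $1-\delta-2/N$ we have $\Delta\le\varepsilon$, provided that*

$$N\ge L\Big(\frac{CmkdrR\ell}{\varepsilon}\Big)^{C}+\frac{CL\log(2|\mathcal G|/\delta)}{\varepsilon^2}.$$

For a finite Markov chain, $r$ can be taken of order $t_{\rm mix}\log N$. The windows themselves need about $L$ steps to mix, but the bound is still nearly linear in $L$.

### 4.3 Halfspaces

For random bits, neither a margin nor a norm bound is needed.

**Corollary 2.** *Let the inputs be uniform on $\{\pm1\}$, with arbitrary labels in $\{\pm1\}$. Suppose*

$$N\ge CL\big(\varepsilon^{-22}\log^3(2N)+\varepsilon^{-2}\log(1/\delta)\big).$$

*Then, with probability at least $1-\delta$, the training and test errors of every halfspace differ by at most $\varepsilon$. Conversely, for large $L$ and small $\varepsilon$, any learner that guarantees error within $\varepsilon$ of the best halfspace with probability $2/3$ needs $N\gtrsim L/\varepsilon^2$.*

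Appendix C derives these results and Corollary 1.

## 5 Chaining Analysis

This section proves Theorem 3, with two estimates deferred to Appendix B.

Write $x_i=\mathbb Ex_i+2x_i'$ and double $R$. It then suffices to treat centered inputs and the functions $\phi_t(WX+b)$ with $\|b\|\le R\sqrt L$. We may drop the absolute value, since $-\phi_t\in\mathcal S_k$ and $W=0$ has zero deviation. By continuity, we may restrict the supremum to a finite set. Let $(\hat W,\hat b)$ attain it.

**Completing the variance.** Put $\Gamma=\mathbb Ex_1x_1^\top$ and $S(A)=\sum_jA_j\Gamma A_j^\top$. Then $\|S(\hat W)\|_F\le\operatorname{tr}S(\hat W)\le R^2$. Round $S(\hat W)$ to a fixed net of symmetric matrices of radius $\gamma=1/(kN^2)$, and add $2\gamma I$. The result $\Sigma$ satisfies

$$\gamma I\preceq\Sigma-S(\hat W)\preceq3\gamma I.$$

Round $\hat b$ to a point $b$ in a fixed net of radius $1/N$. The pair $(\Sigma,b)$ takes at most $e^{Ck^2\ell}$ values.

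The set $\mathcal K_\Sigma=\{A:\|A\|_F\le R,\ S(A)\prec\Sigma\}$ is convex and contains $0$ and $\hat W$. For $A\in\mathcal K_\Sigma$, define

$$\psi_t^A(z)=\mathbb E_{\xi\sim\mathcal N(0,\Sigma-S(A))}\,\phi_t(z+b+\xi),\qquad f_t^A(X)=\psi_t^A(AX).$$

Each $\psi_t^A$ lies in $\mathcal S_k$. The function $f_t^0$ is constant, and $f_t^{\hat W}(X)$ is within $3/N$ of $\phi_t(\hat WX+\hat b)$. It remains to bound $\mathbb E\operatorname{Dev}(f^{\hat W}-f^0)$.

**The chain.** We measure a filter in both frequency and time:

$$\|U\|_\diamond=\max\Big\{L^{-1/2}\sup_\omega\Big\|\sum_jU_je^{\mathrm ij\omega}\Big\|,\ \max_j\|U_j\|\Big\}\le\|U\|_F.$$

By Lemma 3, each $\mathcal K_\Sigma$ contains a net of $\diamond$-radius $R2^{-n}$ whose log-cardinality is at most $C4^n(k+d+\log L)$. Fix these nets in advance. Let $W^{(n)}$ be a net point nearest to $\hat W$, with $W^{(0)}=0$.

Consider the $n$-th link $U=W^{(n+1)}-W^{(n)}$. It is determined by $Q=(\Sigma,b,W^{(n)},W^{(n+1)})$. We have $\|U\|_\diamond\le\alpha$, and $Q$ takes at most $e^H$ values, where

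$$\alpha=2R2^{-n},\qquad H=C\big(k^2\ell+4^n(k+d+\log L)\big).\tag{2}$$

For $\lambda\in[0,1]$, put $A=W^{(n)}+\lambda U$, $\psi_t=\psi_t^A$ and $z_t=AX_t$. The derivative of a Gaussian average with respect to its covariance is half the averaged Hessian. Hence

$$\frac{d}{d\lambda}f_t^A(X_t)=\sum_j\Big[\nabla\psi_t(z_t)^\top U_jx_{t-j}-\big\langle\nabla^2\psi_t(z_t),U_j\Gamma A_j^\top\big\rangle\Big].\tag{3}$$

Expand the $j$-th term around $z_{t,j}=z_t-A_jx_{t-j}$. This writes (3) as $p_t(X_t)+r_t(X_t)$, where

$$p_t(X_t)=\sum_j\Big[\nabla\psi_t(z_{t,j})^\top U_jx_{t-j}+\big\langle\nabla^2\psi_t(z_{t,j}),U_j(x_{t-j}x_{t-j}^\top-\Gamma)A_j^\top\big\rangle\Big]\tag{4}$$

and $r_t$ is the remainder. We obtain the decomposition

$$\operatorname{Dev}\big(f^{W^{(n+1)}}-f^{W^{(n)}}\big)=\int_0^1(E_1+E_2)\,d\lambda,\qquad E_1=\operatorname{Dev}(p),\quad E_2=\operatorname{Dev}(r).$$

### 5.1 Upper Bounding $E_1$

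For a fixed value of $Q$, the $j$-th term of (4) has mean zero in $x_{t-j}$. Thus $E_1=N^{-1}\sum_tp_t(X_t)$, and any bias comes from the dependence of $Q$ on the data.

**Proposition 6.** *For every $\lambda$, we have $|\mathbb EE_1|\lesssim R^2\alpha\sqrt{LH/N}$.*

The proof is in Appendix B. It uses the frequency part of the norm $\|\cdot\|_\diamond$.

### 5.2 Upper Bounding $E_2$

The time part of the norm makes the remainder small enough for blocking.

**Proposition 7.** *For every $\lambda$, we have $|\mathbb EE_2|\lesssim R^2\alpha\sqrt{LH/N}$.*

*Proof.* For any matrix $M$,

$$|\langle M,U_j\Gamma A_j^\top\rangle|=|\mathbb E_x(U_jx)^\top M(A_jx)|\le\|M\|\|U_j\|\|A_j\|.$$

Taylor's theorem and the bound on third derivatives therefore give

$$|r_t|\le\tfrac32\sum_j\|U_j\|\|A_j\|^2\le\tfrac32R^2\alpha.$$

The functions $r_t$ are determined by $Q$, so Proposition 1 applies. ∎

### 5.3 Final Bound

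Stop the chain at $n_1=\lceil\log_2(R^2LN)\rceil\lesssim\ell$. The derivative (3) is at most $2RL\|U\|_\diamond$ in absolute value. Hence the last segment, from $W^{(n_1)}$ to $\hat W$, contributes $O(1/N)$. Summing Propositions 6 and 7 over $n<n_1$ with the values (2) gives

$$\mathbb E\operatorname{Dev}(f^{\hat W})\lesssim R^3\sqrt{\frac LN}\Big(k\sqrt\ell+\ell\sqrt{k+d+\log L}\Big)\lesssim R^3\sqrt{\frac{(k^2+d)L\,\ell^3}{N}}.$$

This proves Theorem 3. ∎

## 6 Related Work

Blocking underlies generalization bounds for mixing processes (Yu, 1994; Mohri and Rostamizadeh, 2008). Its loss is unavoidable for general Markov data (Nagaraj et al., 2020). For the square loss, Ziemann and Tu (2022) and Ziemann et al. (2024) remove the mixing time from the leading term. Their burn-in still multiplies a dependence length by the complexity of the class, which gives order $L^2$ here. Martingale bounds (Rakhlin et al., 2015) avoid mixing, but they control risk conditional on the observed past, rather than risk on a fresh window.

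For linear models, it suffices to control a random Toeplitz matrix. Krahmer et al. (2014) do this by chaining in the operator norm, and Oymak and Ozay (2019) apply their bound to system identification. The frequency part of our norm comes from this approach, which is specific to quadratic functions of the filter output.

The closest nonlinear result is due to Cherapanamjeri and Nelson (2022). They prove uniform convergence of a Lipschitz function over randomized Hadamard transforms with Gaussian diagonals. This is the analogue of our question for convolution over $\mathbb Z_2^n$, with Gaussian inputs, one filter and no labels. In that setting different frequencies are independent, which fails for general inputs. Other nonlinear analyses subsample the outputs at random (Dirksen et al., 2020), or have a quadratic worst case (Kekatos and Giannakis, 2011; Qu et al., 2020).

Several ingredients of our proof are known. Lemma 1 is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Chaining with information bounds appears in Asadi et al. (2018). Expansion (4) is the leave-one-out step of the Lindeberg and Stein methods. The squaring step in Lemma 4 resembles the Cauchy–Schwarz step in semirandom refutation (Abascal et al., 2021). Separating the large and small weights of a halfspace follows Servedio (2007).

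## 7 Conclusion

For the networks studied here, learning from overlapping windows needs a sample size nearly linear in the window length. For smooth models with i.i.d. inputs, overlap costs only logarithmic factors in the dependence on $L$ and $N$.

We do not claim that the powers of $R$, $k$ and $1/\varepsilon$ are optimal. In particular, it remains open whether the full rate $\sqrt{L/N}$ holds for nonsmooth models or arbitrary labels.

# Appendix

## A Problem Formulation

### A.1 Proof of Proposition 1

Split the times by their residue modulo $L$. Within a class of size $n_a$ the windows are independent. By Hoeffding's maximal inequality, that class contributes at most $CB\sqrt{n_aH}/N$ in expectation. Finally, $\sum_a\sqrt{n_a}\le\sqrt{LN}$. ∎

### A.2 Proof of Proposition 2

Let $k=\lceil10\log(4N)\rceil$ and $q=\lfloor L/k\rfloor$. Take the rows of $W$ to be $q^{-1/2}$ times the indicators of $k$ disjoint intervals of $q$ lags. Then $z_t=WX_t$ takes at most $(q+1)^k$ values, and $\mathbb E\|z_{t+u}-z_t\|^2\le2uk/q$.

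Put $h=\lceil q/(32k)\rceil$ and $n=\lceil N/h\rceil$. Let $\mathcal G$ consist of the functions $\min\{1,\operatorname{dist}(z,Z)\}$, where $Z$ is a nonempty set of at most $n$ possible values. Then

$$\log|\mathcal G|\le nk\log(q+1)\lesssim(N/L)\log^4L.$$

For $Z=\{z_1,z_{1+h},\dots\}$, the empirical mean has expectation at most $\sqrt{2(h-1)k/q}\le1/4$. On a fresh window, the $k$ coordinates are independent. By Berry–Esseen, each lies in any given interval of length two with probability at most $0.9$. The population mean is therefore at least $1-n(0.9)^k\ge3/4$. ∎

## B Chaining Analysis

We use the notation of §5. In particular, $A$, $U$ and the $\psi_t$ are determined by $Q$, which is a function of the inputs $x_{2-L},\dots,x_N$. Let $\mu$ be the law of one centered input.

### B.1 Random Erasures

Draw $T_i$ uniformly from $[0,1]$, independently of each other and of the data. At level $\tau$, let $o_i^\tau=x_i$ if $T_i>\tau$, and let $o_i^\tau$ be an erasure symbol otherwise. Define

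$$\mathcal F_i^\tau=\sigma\big(Q,(o_{i'}^\tau)_{i'\ne i}\big),\qquad e_i=\big\|\operatorname{Law}(x_i\mid\mathcal F_i^\tau)-\mu\big\|_1,$$

where $\|\cdot\|_1$ is twice the total variation distance.

**Lemma 1.** *For $0<\tau<1$, we have $\sum_i\mathbb Ee_i^2\le2H/\tau$.*

*Proof.* For a fixed set $J\not\ni i$, let $\iota_i(J)=I(x_i;Q\mid x_J)$ be the conditional mutual information. By independence, $\iota_i(J)=I(x_i;Q,x_J)$, which is nonnegative and increasing in $J$. The chain rule, in decreasing order of the $T_i$, gives

$$\sum_i\iota_i(\{i':T_{i'}>T_i\})=I(x;Q)\le H.$$

Let $J_i=\{i'\ne i:T_{i'}>\tau\}$. The event $T_i\le\tau$ has probability $\tau$ and is independent of $J_i$. On this event the $i$-th summand is at least $\iota_i(J_i)$. Hence $\tau\sum_i\mathbb E\iota_i(J_i)\le H$. Pinsker's inequality gives $\mathbb Ee_i^2\le2\mathbb E\iota_i(J_i)$. ∎

**Lemma 2.** *Let $a_{t,j}\in\mathbb R^k$ and $M_{t,j}\in\mathbb R^{k\times k}$ be $\mathcal F_{t-j}^\tau$-measurable. Suppose there are random vectors $a_t$ and a constant $B$ such that*

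$$\|a_t\|\le B,\qquad\|a_{t,j}-a_t\|\le B\|A_j\|,\qquad\|M_{t,j}\|\le B.$$

*Then*

$$\Big|\mathbb E\frac1N\sum_{t,j}\Big[a_{t,j}^\top U_jx_{t-j}+\big\langle M_{t,j},U_j(x_{t-j}x_{t-j}^\top-\Gamma)A_j^\top\big\rangle\Big]\Big|\le3BR\alpha\sqrt{\frac{2LH}{\tau N}}.$$

*Proof.* Put $v_i=\mathbb E[x_i\mid\mathcal F_i^\tau]$, so that $\|v_i\|\le e_i$. Condition the $(t,j)$ term on $\mathcal F_{t-j}^\tau$. Its first part becomes $a_{t,j}^\top U_jv_{t-j}$. Its second part becomes at most $B\|U_j\|\|A_j\|e_{t-j}$ in absolute value.

Now replace $a_{t,j}$ by $a_t$, which costs the same amount again. The two errors sum to at most

$$2B\alpha\sum_j\|A_j\|\sum_te_{t-j}\le2B\alpha R\sqrt{LN}\,\|e\|.$$

For the main term, Cauchy–Schwarz and Plancherel's identity give

$$\Big|\sum_ta_t^\top\sum_jU_jv_{t-j}\Big|\le B\sqrt N\,\sup_\omega\Big\|\sum_jU_je^{\mathrm ij\omega}\Big\|\,\|e\|\le B\alpha\sqrt{LN}\,\|e\|.$$

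Take expectations and apply Lemma 1. ∎

### B.2 Proof of Proposition 6

Lemma 2 needs a positive erasure level, so we remove the erasures in stages. For $0\le\tau\le1/2$, put

$$x_i^\tau=\frac{\mathbf 1\{T_i>\tau\}}{1-\tau}x_i,\qquad z_t^\tau=\sum_jA_jx_{t-j}^\tau,\qquad z_{t,j}^\tau=z_t^\tau-A_jx_{t-j}^\tau.$$

Let $E(\tau)$ be the expectation of $N^{-1}\sum_tp_t(X_t)$ after replacing $z_{t,j}$ by $z_{t,j}^\tau$ in (4). The explicit factors $x_{t-j}$ are left unchanged. By dominated convergence, $E(\tau)\to\mathbb EE_1$ as $\tau\to0$.

**The first level.** Let $\tau_0=1/(2R^2)$. Apply Lemma 2 with

$$a_{t,j}=\nabla\psi_t(z_{t,j}^{\tau_0}),\qquad a_t=\nabla\psi_t(z_t^{\tau_0}),\qquad M_{t,j}=\nabla^2\psi_t(z_{t,j}^{\tau_0}).$$

Since $\|x_i^{\tau_0}\|\le2$, we may take $B=2$. This gives

$$|E(\tau_0)|\lesssim R^2\alpha\sqrt{LH/N}.\tag{5}$$

**Consecutive levels.** Let $2\tau\le\tau_0$. Write $\mathbb E'$ for expectation conditional on all inputs and all indicators $\mathbf 1\{T_i>\tau\}$. Under $\mathbb E'$, we have $x_i^{2\tau}-x_i^\tau=\theta_ix_i$ for independent centered scalars $\theta_i$, with

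$$\mathbb E'\theta_i^2\le\frac{\tau}{(1-2\tau)(1-\tau)^2}\le4\tau.$$

The conditional law of $\theta_ix_i$ depends only on $o_i^\tau$. Therefore

$$a_{t,j}=\mathbb E'\nabla\psi_t(z_{t,j}^{2\tau})-\nabla\psi_t(z_{t,j}^\tau),\qquad M_{t,j}=\mathbb E'\nabla^2\psi_t(z_{t,j}^{2\tau})-\nabla^2\psi_t(z_{t,j}^\tau)$$

are $\mathcal F_{t-j}^\tau$-measurable. With these choices, the expectation in Lemma 2 equals $E(2\tau)-E(\tau)$. Set $a_t=\mathbb E'\nabla\psi_t(z_t^{2\tau})-\nabla\psi_t(z_t^\tau)$.

The increments $z_t^{2\tau}-z_t^\tau$ and $Y=z_{t,j}^{2\tau}-z_{t,j}^\tau$ are centered under $\mathbb E'$, with second moments at most $4\tau R^2$. A second-order Taylor expansion gives $\|a_t\|\le2\tau R^2$ and $\|M_{t,j}\|\le2\tau R^2$.

To compare $a_{t,j}$ with $a_t$, define $G(z)=\mathbb E'\nabla\psi_t(z+Y)-\nabla\psi_t(z)$. The same expansion shows that $G$ is $2\tau R^2$-Lipschitz. Since $a_{t,j}=G(z_{t,j}^\tau)$,

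$$\|a_{t,j}-G(z_t^\tau)\|\le4\tau R^2\|A_j\|.$$

The quantities $a_t$ and $G(z_t^\tau)$ differ only through the independent centered increment $\theta_{t-j}A_jx_{t-j}$. Hence

$$\|a_t-G(z_t^\tau)\|\le2\tau\|A_j\|^2\le2\tau R^2\|A_j\|.$$

Lemma 2 now applies with $B=6\tau R^2$, and gives

$$|E(2\tau)-E(\tau)|\lesssim R^3\alpha\sqrt{\tau LH/N}.$$

Sum over $\tau=\tau_0/2,\tau_0/4,\dots$ and add (5). Since $\sqrt{\tau_0}\le1/R$, the proposition follows. ∎

### B.3 Covering Numbers

We use two standard facts.

- **Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For any norm $\|\cdot\|_\diamond$, the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|\Xi\|_\diamond)^2/u^2)$ balls of $\diamond$-radius $u$, where $\Xi$ is standard Gaussian.
- **Discretization.** For vector or matrix coefficients, $\sup_\omega\|\sum_{j=0}^{n-1}a_je^{\mathrm ij\omega}\|$ is at most twice the maximum over $7n$ equally spaced frequencies. This follows from Bernstein's inequality for trigonometric polynomials.

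**Lemma 3.** *For $u>0$, every subset of $\{\|A\|_F\le R\}$ contains a net of $\diamond$-radius $Ru$ with log-cardinality at most $C(k+d+\log L)/u^2$.*

*Proof.* Let $\Xi$ be a filter bank with independent standard Gaussian entries. Consider the blocks $\Xi_j$, together with the real and imaginary parts of $L^{-1/2}\sum_j\Xi_je^{\mathrm ij\omega}$ at $7L$ frequencies. Each of these $O(L)$ matrices has i.i.d. centered Gaussian entries of variance at most one. Gaussian concentration and discretization give

$$\mathbb E\|\Xi\|_\diamond\lesssim\sqrt{k+d+\log L}.$$

Apply the dual Sudakov inequality at radius $u/2$, rescale by $R$, and move the centers into the subset. ∎

## C Learning Guarantees

Cut $\{1,\dots,N\}$ into consecutive blocks of length $2L$, the last possibly shorter. Let $\Omega$ be the union of either the odd or the even blocks, and call its blocks $I_1,I_2,\dots$. They depend on stretches of the source more than $L$ apart, so they are independent for an i.i.d. source. Define

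$$\Delta_g=\sup_W\Big|\frac1N\sum_{t\in\Omega}\big(g(WX_t,y_t)-\mathcal L(g,W)\big)\Big|.$$

Changing block $a$ changes $\Delta_g$ by at most $|I_a|/N$, and $\sum_a|I_a|^2\le2LN$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$,

$$\Delta\le2\max_{g,\Omega}\mathbb E\Delta_g+2\sqrt{L\log(2|\mathcal G|/\delta)/N}.\tag{6}$$

### C.1 Proof of Corollary 1

Condition on the noise. Apply Theorem 3 to the stacked filters $(W;W^\star)$, taking $\phi_t=0$ outside $\Omega$. This bounds the deviation from $N^{-1}\sum_{t\in\Omega}\bar g_W(\zeta_t)$, where

$$\bar g_W(\zeta)=\mathbb E_X\,g(WX,f^\star(W^\star X,\zeta)).$$

What remains is an empirical process in the independent variables $\zeta_t$. The map $W\mapsto\bar g_W(\zeta)$ is $\sqrt L$-Lipschitz. A net of radius $1/(N\sqrt L)$ and Hoeffding's inequality bound its expected supremum by $C\sqrt{kdL\ell/N}$. Now use (6). ∎

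### C.2 Removing the Labels

The next lemma reduces arbitrary labels to unlabeled products of two models. Write $\Phi^y_{W,W'}(X)=g(WX,y)\,g(W'X,y)$, and let

$$\kappa(g)=\max_{y\in\mathcal Y}\ \max_{c\in\{\pm1\}^\Omega}\mathbb E\sup_{W,W'}\Big|\frac1N\sum_{t\in\Omega}c_t\big(\Phi^y_{W,W'}(X_t)-\mathbb E_X\Phi^y_{W,W'}(X)\big)\Big|.$$

**Lemma 4.** *If the blocks of $\Omega$ are independent, then $\mathbb E\Delta_g\le2\sqrt{m(2L/N+\kappa(g))}$.*

*Proof.* Symmetrization with one random sign per block gives $\mathbb E\Delta_g\le2\mathbb EV$, where

$$V=\mathbb E_\sigma\sup_W\Big|\frac1N\sum_a\sigma_a\sum_{t\in I_a}g(WX_t,y_t)\Big|.$$

Fix the data. For each $\sigma$, let $F^\sigma(X,y)=\pm g(W^\sigma X,y)$ attain the supremum. Put $h_a=\mathbb E_\sigma[\sigma_aF^\sigma]$. Then $V=N^{-1}\sum_a\sum_{t\in I_a}h_a(X_t,y_t)$, so Cauchy–Schwarz gives

$$V^2\le\sum_{y\in\mathcal Y}\frac1N\sum_a\sum_{t\in I_a}h_a(X_t,y)^2.$$

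By Bessel's inequality in $\sigma$, we have $\sum_ah_a(X,y)^2\le1$ for every $(X,y)$. If each $h_a(X_t,y)^2$ is replaced by $\mathbb E_Xh_a(X,y)^2$, the term for $y$ is therefore at most $2L/N$.

With $\sigma'$ an independent copy of $\sigma$, the error of this replacement is

$$\mathbb E_{\sigma,\sigma'}\frac1N\sum_a\sigma_a\sigma_a'\sum_{t\in I_a}\Big((F^\sigma F^{\sigma'})(X_t,y)-\mathbb E_X(F^\sigma F^{\sigma'})(X,y)\Big).$$

Bound the integrand by the supremum in the definition of $\kappa(g)$, with $c_t=\sigma_a\sigma_a'$ on $I_a$. These signs are independent of the data. Hence $\mathbb EV^2\le m(2L/N+\kappa(g))$. ∎

### C.3 Proof of Theorem 4

Let $\rho=\varepsilon/(16\sqrt k)$ and $g_\rho(z,y)=\mathbb Eg(z+\rho\xi,y)$, with $\xi$ standard Gaussian. Then $|g-g_\rho|\le\varepsilon/16$, so $\Delta_g\le\Delta_{g_\rho}+\varepsilon/8$.

The function $G(z)=g_\rho(\rho z,y)$ is the standard Gaussian smoothing of a $\rho$-Lipschitz function with values in $[0,1]$. Gaussian integration by parts bounds its derivatives of orders one to four by $C\rho$. Thus $G(z)G(z')/\rho$ lies in $\mathcal S_{2k}$ after division by an absolute constant.

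Theorem 3, with radius $\sqrt2R/\rho$, gives

$$\kappa(g_\rho)\lesssim\frac{R^3}{\rho^2}\sqrt{\frac{(k^2+d)L\,\ell^3}{N}}.$$

Here we used $\log(1/\rho)\lesssim\ell$, which follows from the assumption on $N$. That assumption also gives

$$2L/N+\kappa(g_\rho)\le\varepsilon^2/(256m).\tag{7}$$

By Lemma 4, $\mathbb E\Delta_g\le\varepsilon/4$. The theorem follows from (6). ∎

### C.4 Proof of Theorem 5

We use the standard coupling bound (Yu, 1994): the joint law of $n$ successive groups of source variables, at time distances at least $r$, is within $n\beta(r)$ of the product of their laws in total variation.

The blocks of each $\Omega$ can thus be made independent at a cost of $1/N$ in probability. This changes $\kappa$ by at most $1/N$. It therefore suffices to prove $\kappa(g_\rho)\le\varepsilon^2/(512m)$ under the original law, since (7) and the rest of §C.3 then apply.

Fix $y$ and $c$. Write the product in $\kappa(g_\rho)$ as $\Phi(WX)$, where $W$ is the stacked filter bank. The function $\Phi$ is 2-Lipschitz with values in $[0,1]$.

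**A spectral bound.** Put $\bar x_i=x_i-\mathbb Ex_i$ and

$$Z=\sup_\omega\Big\|\sum_{n=2-L}^N\bar x_ne^{\mathrm in\omega}\Big\|.$$

Split the sum by residue modulo $r$. Each class has at most $3N/r$ terms, and making them independent changes its expected supremum by $O(1/r^2)$. For independent terms and fixed $\omega$, the norm has mean $O(\sqrt{N/r})$. By McDiarmid's inequality, it has sub-Gaussian fluctuations of the same order. Discretizing $\omega$ and summing over the classes gives $\mathbb EZ\lesssim\sqrt{rN\ell}$.

**Opening gaps.** Fix a period $q>r$ and draw an offset $o$ uniformly modulo $q$. Replace $x_i$ by its mean whenever $(i+o)\bmod q<r$, and call the new windows $X_t'$.

Let $W^{[a]}$ retain the blocks $W_j$ with $(a-j)\bmod q<r$. Then $\sum_{a=0}^{q-1}\|W^{[a]}\|_F^2=r\|W\|_F^2$. Writing $\bar X_t$ for the centered window, Plancherel's identity gives

$$\mathbb E_o\sum_t\|W(X_t-X_t')\|^2=\frac1q\sum_a\sum_t\|W^{[a]}\bar X_t\|^2\le\frac rq\|W\|_F^2Z^2.$$

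This holds for all $W$ simultaneously. Replacing $X_t$ by $X_t'$, in both the empirical and population means, therefore costs $O(Rr\sqrt{\ell/q})$ in expectation. Take $q=\lceil Cm^2R^2r^2\ell/\varepsilon^4\rceil$, so that this cost is at most $\varepsilon^2/(1024m)$. The assumption on $N$ ensures $N\ge2q$.

**Reduction to independent inputs.** Fix $o$. Concatenate each period of the modified sequence and divide by $\sqrt q$. The resulting vectors lie in the unit ball of $\mathbb R^{dq}$, and the joint law of those used is within $O(1/N)$ of an i.i.d. law. Passing to that law changes both the population means and the expected supremum by $O(1/N)$.

For $t$ in one residue class modulo $q$, the map $WX_t'$ is a filter applied to these vectors. Its length is at most $L/q+2$, and its Frobenius norm is $\sqrt q\|W\|_F$. The class contains at least $N/(2q)$ times. Apply Theorem 3 as in §C.3 and average over the classes. The expected supremum is at most

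$$\frac{C(R\sqrt q)^3}{\rho^2}\sqrt{\frac{(k^2+dq)\,qL\,\ell^3}{N}}.$$

Under the assumption on $N$, this is at most $\varepsilon^2/(1024m)$. ∎

### C.5 Proof of Corollary 2

**Upper bound.** Let $K=\lceil C/\varepsilon^2\rceil$. Consider the classifier $\operatorname{sign}(u)$, where $u=w^\top X-\theta$. If $w$ has more than $K$ nonzero entries, rescale so that $\sum_j\min\{1,w_j^2\}=K$. Otherwise, perturb $\theta$ and rescale, without changing the classifier, so that $|u|>3$ everywhere and every nonzero $|w_j|$ is at least one.

Let $J=\{j:|w_j|\ge1\}$, and let $v$ be the part of $w$ outside $J$. Then $|J|\le K$, $\|v\|^2\le K$, and

$$\Pr(|u|\le3)\le\varepsilon/2.$$

In the second case this probability is zero. In the first case it is $O(K^{-1/2})$, by the Erdős–Littlewood–Offord bound if $|J|\ge K/2$, and by Berry–Esseen applied to $v$ otherwise.

Let $M=\lceil\sqrt{KL}\rceil+3$. Define $h(X_J)$ by clipping $\lfloor w_J^\top X_J-\theta\rfloor$ to $[-M,M]$, and put $u'=h(X_J)+v^\top X$. If no clipping occurs, then $|u-u'|<1$. If clipping occurs, then $u$ and $u'$ have the same sign and magnitude at least three. Hence the zero-one loss lies between

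$$g^-=\operatorname{clip}_{[0,1]}(-1-yu')\qquad\text{and}\qquad g^+=\operatorname{clip}_{[0,1]}(2-yu').$$

These two functions agree whenever $|u|>3$.

Pad $X_J$ to $K$ coordinates with zero coefficients. Then $g^\pm$ depend on $X$ through $(X_J,v^\top X)$, which is a filter bank with $k=K+1$ and $R^2=2K$. They are 1-Lipschitz on $\{\pm1\}^K\times\mathbb R$, because distinct vertices are at distance at least two. They therefore extend to 1-Lipschitz functions from $\mathbb R^k$ to $[0,1]$.

The function $h$ is determined by $(2M+1)2^K$ affine inequalities in the $K+1$ parameters $(w_J,\theta)$. Counting their sign patterns gives $\log|\mathcal G|\lesssim K(K+\log M)$. Theorem 4 at accuracy $\varepsilon/2$ now gives the claim, since $k^4R^6\varepsilon^{-8}\lesssim\varepsilon^{-22}$.

**Lower bound.** By the Gilbert–Varshamov bound, there are $e^{\Omega(L)}$ vectors in $\{\pm1\}^L$ at pairwise Hamming distance at least $L/4$. For two such vectors, the linear forms are $S+S'$ and $S-S'$. Here $S$ and $S'$ are independent sums of signs, and $S'$ has at least $L/4$ terms. The event $|S|\le2\sqrt L<|S'|$ has probability at least an absolute constant $c_0>0$, and on it the halfspaces disagree.

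Label the windows by one of these halfspaces, multiplied by independent signs of mean $3\varepsilon/c_0$. A classifier with excess error at most $\varepsilon$ disagrees with the true halfspace with probability at most $c_0/3$, so it identifies that halfspace.

Given the inputs, the labels are independent. Any two of the data laws therefore have Kullback–Leibler divergence $O(N\varepsilon^2)$. Fano's inequality gives $N\gtrsim L/\varepsilon^2$. ∎
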